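\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An elementary proof of nonadditivity of minimum output
$p$-R\'enyi entropy for all $p>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum output $p$-R\'enyi entropy of quantum channels was recently
shown to be nonadditive for every $p>0$, by arguments based on free
probability or on norm estimates for products of free groups. We give a
short, self-contained proof that needs neither. We take a channel
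defined by a Gaussian random subspace and place its output at a random
position among maximally mixed registers. A single inequality, in which
$p$ does not appear, then shows that two copies of the resulting channel
violate additivity at all orders $0<p\le\infty$ at once. The only
probabilistic tools are a Gaussian exponential moment and a union bound.
The example is not explicit, and its dimensions are very large.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The noise of a quantum channel $\Phi$ can be measured by the entropy of
its purest output. For the R\'enyi entropy $S_p$, this is the quantity
\[
    S_p^{\min}(\Phi):=\min_\rho S_p(\Phi(\rho)),
\]
where $\rho$ runs over the input states. Product inputs show that
\begin{equation}\label{eq:subadditivity}
    S_p^{\min}(\Phi\otimes\Psi)\le S_p^{\min}(\Phi)+S_p^{\min}(\Psi),
\end{equation}
and the additivity problem~\cite{AHW} asks whether an entangled input
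can make this inequality strict. At $p=1$, additivity for all channels
is equivalent to additivity of the Holevo quantity for all
channels~\cite{Shor}.

Strict inequality was obtained by Werner and Holevo for
$p>4.79$~\cite{WH}, by Hayden and Winter for $p>1$~\cite{HW}, by Cubitt,
Harrow, Leung, Montanaro, and Winter for $p$ equal or close to
$0$~\cite{CHLMW}, and by Hastings for $p=1$~\cite{Hastings}. The
remaining orders in $(0,1)$ were settled in 2026 by Leung, Lovitz,
Nechita, and Wu~\cite{LLNW} and, concurrently, by Zhen, Zhu, Chen, and
Wang~\cite{ZZCW}. The main theorem of~\cite{LLNW} states that for each
$p>0$ some pair of finite-dimensional channels makes
\eqref{eq:subadditivity} strict. We give an elementary proof of that
theorem, in the stronger form where $\Phi=\Psi$ and the channel does not
depend on $p$.

\begin{theorem}\label{thm:main}
There is a finite-dimensional quantum channel $\Theta$ such that
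\[
    S_p^{\min}(\Theta\otimes\Theta)<2S_p^{\min}(\Theta)
    \qquad\text{for every }p\in(0,\infty].
\]
\end{theorem}

This form also follows from~\cite{ZZCW}. Our contribution is the proof,
which is given in full below and uses no result from the cited papers.

\subsection{Overview of the proof}

For a state $\rho$ on $\mb C^N$, define its \emph{variance}
\begin{equation}\label{eq:variance}
    v(\rho):=\frac1N\Tr(N\rho-I)^2=N\Tr\rho^2-1.
\end{equation}
Lemma~\ref{lem:comparison} compares two states $\alpha$ and $\omega$ on
$\mb C^N$ at all orders simultaneously. If the spectrum of $N\alpha$
lies in $[1/4,4]$ and some projection $\Pi$ satisfies
\begin{equation}\label{eq:criterion}
    \Tr(\Pi\omega)-8\,\frac{\rank\Pi}{N}>64\,v(\alpha),
\end{equation}
then $S_p(\omega)<S_p(\alpha)$ for every $p\in(0,\infty]$. We apply this
when $\alpha$ is the output of a product input and $\omega$ is the
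output of a Bell input.

\subsubsection{One-copy outputs}
A Gaussian random subspace gives a channel $\Phi$ with output dimension
$k$ whose outputs all have nearly flat spectrum and variance $O(1/k)$.

\subsubsection{The two-copy Bell output}
On the Bell input, $\Phi\otimes\Phi$ puts weight at least $c/k$ on one
of its $k^2$ output dimensions, where $c=10^{-4}$. At this stage our
bounds for the two sides of \eqref{eq:criterion} both have order $1/k$,
and the constants are unfavorable.

\subsubsection{Postprocessing}
We put the output of $\Phi$ in one of $r$ registers, chosen uniformly at
random, and fill the others with maximally mixed states. This divides
the variance by $r$. The weight $c/k$ is not reduced: it now lies in a
subspace of relative dimension at most $r^2/k^2$. Thus
\eqref{eq:criterion} follows from an inequality of the form
\[
    \frac ck-\frac{8r^2}{k^2}>\frac{C}{kr}
\]
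with an absolute constant $C$, and this holds if we first take $r$ large
and then $k$ large.

\subsection{Comparison with previous work}

The first two steps are the familiar ingredients of the counterexample
at $p=1$. Proposition~\ref{prop:one-copy} is a version of the
Hilbert--Schmidt estimate in the proof of Hastings' theorem by Aubrun,
Szarek, and Werner~\cite{ASW}. Fukuda~\cite{Fukuda} showed that a plain
net argument suffices for such an estimate, and Wu~\cite{Wu} uses, as we
do, a Gaussian exponential moment for a fixed input vector and test
matrix. Proposition~\ref{prop:bell} is due to Hayden and
Winter~\cite{HW}.

The closest work is~\cite{LLNW}, from which we take the idea of reaching
small $p$ through a postprocessing that divides the one-copy variance by
$r$. Up to normalization, the antisymmetric channel used there is the
compression of ours to the antisymmetric subspace. The uncompressed
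mixture, with its factor $1/r$, is known from the convex-split lemma of
Anshu, Devabathini, and Jain~\cite{ADJ}. Our addition is that a rank
count, combined with \eqref{eq:criterion}, is all one needs to know
about the postprocessed Bell output. Since $r$ is free, no constant has
to be sharp. This removes the strong convergence theorem, the limiting
output set, the limiting Bell output, and the spectral computation on
antisymmetric tensors that are used in~\cite{LLNW}.

The other proofs we know for the whole range $p>0$ start from Haagerup's
inequality for direct products of free groups. In~\cite{ZZCW}, a strong
convergence theorem for these groups carries the estimate to finite
dimensions. Shou and Gorshkov~\cite{SG} and Zhen, Chen, and
Wang~\cite{ZCW} instead build finite models that match sufficiently many
moments, and then filter out the exceptional input directions. These
methods give more than ours. The gap in~\cite{ZZCW} is almost $\log2$ on
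all of $[0,\infty]$, and the channels in~\cite{SG,ZCW} are explicit,
with arbitrarily large gaps on $[p_0,\infty]$ for any given $p_0>0$. We
prove only strict inequality, make no attempt to keep the dimensions
small, and do not treat the endpoint $p=0$, for which see~\cite{CHLMW}.

Section~\ref{sec:prelim} fixes notation and proves the entropy
comparison. Sections~\ref{sec:output}, \ref{sec:bell},
and~\ref{sec:post} carry out the three steps above, and
Section~\ref{sec:main} combines them.

\section{Preliminaries}\label{sec:prelim}

Let $\mb M_d$ be the complex $d\times d$ matrices, $\mb M_d^{\rm sa}$
the Hermitian ones, and $\mc D_d$ the states on $\mb C^d$. For matrices,
$\|\cdot\|_2$ is the Hilbert--Schmidt norm and $\|\cdot\|_\infty$ is the
operator norm. The Bell vector is
$|\psi_d^+\rangle=d^{-1/2}\sum_{a=1}^d|a\rangle\otimes|a\rangle$, and
$\psi_d^+$ is the projection onto it. With natural logarithms, the
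R\'enyi entropies are
\[
    S_p(\rho)=\frac{\log\Tr\rho^p}{1-p}\quad(p\ne1,\infty),\qquad
    S_1(\rho)=-\Tr\rho\log\rho,\qquad
    S_\infty(\rho)=-\log\|\rho\|_\infty.
\]
They are continuous in $\rho$ and additive on product states.

We need two standard facts. First, the unit sphere of $\mb R^d$ contains
a $1/4$-net with at most $9^d$ points. Indeed, the balls of radius $1/8$
around the points of a maximal $1/4$-separated subset are disjoint and
lie in a ball of radius $9/8$. Second, if $\gamma$ is a standard real
Gaussian variable and $|s|\le1/4$, then
\begin{equation}\label{eq:mgf}
    \log\mb E\,e^{s(\gamma^2-1)}
    =-s-\frac12\log(1-2s)
    =\sum_{l\ge2}\frac{(2s)^l}{2l}
    \le\frac{s^2}{1-2|s|}\le2s^2.
\end{equation}

The next lemma contains every estimate that involves the order $p$.

\begin{lemma}[Entropy comparison at all orders]\label{lem:comparison}
Let $\alpha,\omega\in\mc D_N$. Suppose that the spectrum of $N\alpha$
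lies in $[1/4,4]$ and that some orthogonal projection $\Pi$ satisfies
\eqref{eq:criterion}. Then $S_p(\omega)<S_p(\alpha)$ for every
$p\in(0,\infty]$.
\end{lemma}

\begin{proof}
Since $v(\alpha)\ge0$, \eqref{eq:criterion} forces
$\|\omega\|_\infty>8/N>\|\alpha\|_\infty$, which settles $p=\infty$. For
$0<p<\infty$, consider the usual power-divergence function on
$[0,\infty)$,
\[
    f(x):=\frac{x^p-1-p(x-1)}{p(p-1)}\quad(p\ne1),\qquad
    f(x):=x\log x-x+1\quad(p=1).
\]
In both cases $f(1)=f'(1)=0$ and $f''(x)=x^{p-2}$ for $x>0$, so $f$ is
convex and nonnegative. For $\rho\in\mc D_N$, put
$F(\rho):=N^{-1}\Tr f(N\rho)$. Then
\[
    F(\rho)=\frac{e^{(p-1)(\log N-S_p(\rho))}-1}{p(p-1)}\quad(p\ne1),
    \qquad
    F(\rho)=\log N-S_1(\rho)\quad(p=1).
\]
This is a strictly decreasing function of $S_p(\rho)$, so it suffices to
show that $F(\omega)>F(\alpha)$.

On $[1/4,4]$ we have $f''\le16\cdot4^p$, and hence
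$f(x)\le8\cdot4^p(x-1)^2$. Therefore
\begin{equation}\label{eq:F-upper}
    F(\alpha)\le8\cdot4^p\,v(\alpha).
\end{equation}
On the other hand,
$f'(8)\ge\int_4^8x^{p-2}\,dx\ge4^p\int_4^8x^{-2}\,dx=4^p/8$. As $f$ is
convex and nonnegative, it follows that $f(x)\ge(4^p/8)(x-8)$ for all
$x\ge0$. Using $f(N\omega)\ge0$, we obtain
\begin{equation}\label{eq:F-lower}
    F(\omega)\ge\frac1N\Tr\bigl(\Pi f(N\omega)\bigr)
    \ge\frac{4^p}{8}\left(\Tr(\Pi\omega)-8\,\frac{\rank\Pi}{N}\right).
\end{equation}
By \eqref{eq:criterion}, the right-hand side of \eqref{eq:F-lower}
exceeds that of \eqref{eq:F-upper}.
\end{proof}

\section{Output states of Gaussian subspace channels}\label{sec:output}

An isometry $V:\mb C^n\to\mb C^k\otimes\mb C^m$ defines the channel
\[
    \Phi_V:\mb M_n\to\mb M_k,\qquad
    \Phi_V(X):=\Tr_{\mb C^m}(VXV^*).
\]
We call $V$ \emph{real} if its entries in the standard bases are real.

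\begin{proposition}[Nearly flat outputs]\label{prop:one-copy}
Let $k\ge2$, $n=k^2$, and $m=10^4n$. There is a real isometry
$V:\mb C^n\to\mb C^k\otimes\mb C^m$ such that
\[
    \|k\Phi_V(\rho)-I_k\|_2\le\frac12
    \qquad\text{for every }\rho\in\mc D_n.
\]
\end{proposition}

\begin{proof}
Let $G$ be a $km\times n$ matrix of independent standard real Gaussian
variables. For $A\in\mb M_k^{\rm sa}$, define the Hermitian matrix
\[
    Q(A):=\frac1m\,G^T(A\otimes I_m)G-(\Tr A)I_n,
\]
and put
\[
    M:=\max_{\|A\|_2=1}\|Q(A)\|_\infty
      =\max_{\|A\|_2=1}\ \max_{x\in\mb C^n,\ \|x\|=1}|x^*Q(A)x|.
\]
We find a realization of $G$ with $M\le1/3$ and then normalize it.

\medskip\noindent\textbf{Step 1: a fixed pair $(A,x)$.}
Let $\|A\|_2=\|x\|=1$, and list the entries of $G$ as a vector
$g\in\mb R^{km}\otimes\mb R^n$. Then
\[
    m\,x^*Q(A)x=g^THg-\Tr H,\qquad
    H:=A\otimes I_m\otimes\overline{x}x^T.
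\]
Since $\overline xx^T$ is a rank-one orthogonal projection, $H$ is
Hermitian with $\|H\|_2^2=m$ and $\|H\|_\infty\le1$. Replacing $H$ by
the real symmetric matrix $(H+H^T)/2$ changes neither $g^THg$ nor
$\Tr H$, and increases neither norm. Diagonalizing the latter matrix by
an orthogonal transformation gives
\[
    m\,x^*Q(A)x=\sum_j\mu_j(\gamma_j^2-1),\qquad
    \sum_j\mu_j^2\le m,\qquad|\mu_j|\le1,
\]
where the $\gamma_j$ are independent standard real Gaussian variables.
By \eqref{eq:mgf} and Markov's inequality with $s=1/48$,
\[
    \mb P\left(|x^*Q(A)x|>\frac1{12}\right)
    \le2e^{2s^2m-sm/12}=2e^{-m/1152}\le2e^{-8n}.
\]

\medskip\noindent\textbf{Step 2: all pairs.}
The spaces $\mb M_k^{\rm sa}$ and $\mb C^n$ have real dimensions $n$ and
$2n$. Choose $1/4$-nets in their unit spheres with at most $9^n$ and
$9^{2n}$ points. Since $2\cdot9^{3n}e^{-8n}<1$, we can fix a realization
of $G$ for which $|y^*Q(B)y|\le1/12$ at every pair $(B,y)$ of net
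points. Given unit $A$ and $x$, take net points $B$ and $y$ within
distance $1/4$ of them. Then
\[
    x^*Q(A)x
    =y^*Q(B)y+x^*Q(A-B)x+(x-y)^*Q(B)x+y^*Q(B)(x-y),
\]
and each of the last three terms has modulus at most $M/4$. Hence
$M\le1/12+3M/4$, that is, $M\le1/3$.

\medskip\noindent\textbf{Step 3: normalization.}
For a unit vector $x\in\mb C^n$, put
$Y:=m^{-1}\Tr_{\mb C^m}(Gxx^*G^T)$ and $t:=k^{-1}\Tr Y$. Since
$x^*Q(A)x=\Tr\bigl(A(Y-I_k)\bigr)$, Step~2 gives $\|Y-I_k\|_2\le1/3$. In
particular, $t\ge2/3$ and $Gx\ne0$. Thus $G$ is injective, and
$V:=G(G^TG)^{-1/2}$ is a real isometry with the same range as $G$. The
output of $\Phi_V$ on any pure input is therefore $\sigma=Y/(kt)$ for
some unit vector $x$. As $tI_k$ is the multiple of $I_k$ closest to $Y$
in Hilbert--Schmidt norm,
\[
    \|k\sigma-I_k\|_2=\frac{\|Y-tI_k\|_2}{t}
    \le\frac{\|Y-I_k\|_2}{t}\le\frac12.
\]
Convexity of the norm extends the bound to mixed inputs.
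\end{proof}

\section{Bell output of the product channel}\label{sec:bell}

For two copies we need only one matrix element of the output.

\begin{proposition}[Bell overlap~\cite{HW}]\label{prop:bell}
Every real isometry $V:\mb C^n\to\mb C^k\otimes\mb C^m$ satisfies
\[
    \Tr\bigl[\psi_k^+\,(\Phi_V\otimes\Phi_V)(\psi_n^+)\bigr]
    \ge\frac{n}{km}.
\]
\end{proposition}

\begin{proof}
Put $|\xi\rangle:=(V\otimes V)|\psi_n^+\rangle$. Since $V^TV=I_n$,
\[
    \langle\psi_{km}^+|\xi\rangle
    =\frac{\Tr(V^TV)}{\sqrt{kmn}}=\sqrt{\frac n{km}}.
\]
Once the two factors $\mb C^k$ are grouped together, we have
$\psi_{km}^+=\psi_k^+\otimes\psi_m^+\le\psi_k^+\otimes I_{m^2}$. Taking
the expectation of this inequality in $\xi$ proves the claim.
\end{proof}

\section{Random-position postprocessing}\label{sec:post}

Let $r\ge1$. For $X\in\mb M_k$, let $X^{(j)}$ be the operator on
$(\mb C^k)^{\otimes r}$ that acts as $X$ on the $j$th register and as
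the identity on the others. The channel $\mc R_j(X):=k^{1-r}X^{(j)}$
puts its input in register $j$ and maximally mixed states elsewhere. Our
postprocessing channel is the average
\[
    \mc R:=\frac1r\sum_{j=1}^r\mc R_j.
\]

\begin{proposition}[Effect of the postprocessing]\label{prop:post}
Let $k\ge2$ and $r\ge1$.
\begin{enumerate}
\item[(a)] If $\sigma\in\mc D_k$ and $\|k\sigma-I_k\|_2\le1/2$, then the
spectrum of $k^r\mc R(\sigma)$ lies in $[1/2,3/2]$, and
$v(\mc R(\sigma))\le1/(4kr)$.
\item[(b)] There is an orthogonal projection $\Pi$ on
$(\mb C^k)^{\otimes r}\otimes(\mb C^k)^{\otimes r}$ with
$\rank\Pi\le r^2k^{2r-2}$ such that
\[
    \Tr\bigl[\Pi\,(\mc R\otimes\mc R)(\zeta)\bigr]\ge\Tr(\psi_k^+\zeta)
    \qquad\text{for every }\zeta\in\mc D_{k^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $X:=k\sigma-I_k$, so that
\[
    k^r\mc R(\sigma)-I=\frac1r\sum_{j=1}^rX^{(j)}.
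\]
The operator norm of this average is at most $\|X\|_\infty\le1/2$. Since
$\Tr X=0$, we have $\Tr(X^{(i)}X^{(j)})=0$ for $i\ne j$. Hence, by
\eqref{eq:variance},
\[
    v(\mc R(\sigma))
    =\frac1{k^rr^2}\sum_{j=1}^r\Tr\bigl(X^{(j)}\bigr)^2
    =\frac{\|X\|_2^2}{kr}\le\frac1{4kr}.
\]

(b) Let $\Pi_{ij}$ act as $\psi_k^+$ on register $i$ of the first copy
and register $j$ of the second, and as the identity on the other $2r-2$
registers. It is a projection of rank $k^{2r-2}$. Let $\Pi$ project onto
the sum of the ranges of these $r^2$ projections. Then
$\rank\Pi\le r^2k^{2r-2}$ and $\Pi\ge\Pi_{ij}$, so
\[
    \Tr\bigl[\Pi\,(\mc R_i\otimes\mc R_j)(\zeta)\bigr]
    \ge\Tr\bigl[\Pi_{ij}\,(\mc R_i\otimes\mc R_j)(\zeta)\bigr]
    =\Tr(\psi_k^+\zeta).
\]
Averaging over $i$ and $j$ completes the proof.
\end{proof}

\section{Proof of the main result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
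Take $r=10^6$ and $k=r^3$. Let $n$, $m$, and $V$ be as in
Proposition~\ref{prop:one-copy}, and put
\[
    \Theta:=\mc R\circ\Phi_V.
\]
For an arbitrary $\rho\in\mc D_n$, consider the following states in
dimension $N=k^{2r}$:
\[
    \alpha:=\Theta(\rho)\otimes\Theta(\rho),\qquad
    \omega:=(\Theta\otimes\Theta)(\psi_n^+).
\]
By Propositions~\ref{prop:one-copy} and~\ref{prop:post}(a), the spectrum
of $N\alpha$ lies in $[1/4,9/4]$. Since $1+v$ is multiplicative on
product states,
\[
    64\,v(\alpha)
    \le64\left[\left(1+\frac1{4kr}\right)^2-1\right]\le\frac{48}{kr}.
\]
By Propositions~\ref{prop:bell} and~\ref{prop:post}(b),
\[
    \Tr(\Pi\omega)-8\,\frac{\rank\Pi}N
    \ge\frac1{10^4k}-\frac{8r^2}{k^2}
    =\frac{100}{kr}-\frac8{kr}=\frac{92}{kr}.
\]
Thus \eqref{eq:criterion} holds, and Lemma~\ref{lem:comparison} gives
$S_p(\omega)<S_p(\alpha)=2S_p(\Theta(\rho))$ for all $p\in(0,\infty]$
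and all $\rho\in\mc D_n$. For each $p$, the minimum of
$S_p(\Theta(\rho))$ over $\rho$ is attained by compactness. Evaluating
at a minimizer yields
\[
    S_p^{\min}(\Theta\otimes\Theta)\le S_p(\omega)
    <2S_p^{\min}(\Theta).\qedhere
\]
\end{proof}

\end{document}
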